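# Step Lengths for Infeasible Long-Step Methods in Second-Order Cone Programming with Arbitrarily Wide Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible long-step method with the Nesterov-Todd direction is studied on the homogeneous model of a second-order cone program with $k$ cones. Its neighborhood $N(\gamma)$ bounds only the product of the two eigenvalues belonging to each cone. Kuo and Mittelmann stated a lower bound on the step length which depends on the dimension and on a solution. For a fixed centering parameter, we prove a bound of order $\gamma^2(1-\gamma)/k$. As a bound valid at all points of $N(\gamma)$, it is sharp within the factor $2(k+1)/k$.

The main result removes the factor $\gamma^2$ by a mild damping. Let the method start at a central point and move at most the fraction $\theta(\hat\alpha)$ of the distance $\hat\alpha$ to the cone boundary, where $\theta$ satisfies two monotonicity conditions and $\int_0^1\theta(u)^2\,du/u<\infty$. Then every step is at least a constant times $(1-\gamma)/k$, for all $\gamma\in[0,1)$. The constant depends only on $\theta$ and on a positive lower bound for the centering parameters. The fraction may be $0.99$ above any fixed threshold and needs to decrease only logarithmically below it. For fractions of at most $1/2$, the result extends to semidefinite cones.

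**Keywords:** interior point method, second-order cone programming, step length, homogeneous model

## 1. Introduction and definitions

Long-step interior point methods for second-order cone programming (SOCP) follow a Newton direction as far as a wide neighborhood of the central path permits. Tsuchiya [14] proved that the feasible method with the Nesterov-Todd (NT) direction [10] needs $O(k\log\varepsilon^{-1})$ iterations for $k$ cones. Rangarajan [11] obtained $O(k^2\log\varepsilon^{-1})$ for an infeasible method. Recently, Yamashita and Yang [16] gave a bound linear in the rank for arc-search methods on the homogeneous semidefinite model. In these works each normalized eigenvalue is kept above a constant $\gamma$. The standard step estimate is then of order $\gamma/k$ [15, Chapter 5], and it vanishes as the neighborhood widens. Square-root iteration bounds are known for narrow neighborhoods [4, 8], other directions [1, 7] and other barriers [12]. Those methods are not our subject, and we do not improve their bounds.

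Kuo and Mittelmann [6] use the wider neighborhood $N(\gamma)$ of Andersen, Roos, and Terlaky [2]. Their Lemma 2.5 states that all steps up to $\min\{1,\sigma(1-\gamma)/(2C_2^2)\}$ stay in $N(\gamma)$. Here $\sigma$ is the centering parameter, and $C_2\ge(k+1)/\sqrt\gamma$ also depends on the dimension and on a solution. The proof of their Lemma 2.3 bounds each eigenvalue below by $\gamma$, which membership in $N(\gamma)$ does not imply. We therefore do not use their estimates.

The closest work to our main result is that of Kojima, Megiddo, and Mizuno [5]. For linear programming they obtained $O(nL)$ iterations with no neighborhood, from a rule which depends only on the distance $\hat\alpha$ to the boundary. The idea of using such a rule is theirs. When $\hat\alpha$ is small, their step is of order $\hat\alpha^2$. Ours may be of order $\hat\alpha/\log^q(1/\hat\alpha)$ for any $q>1/2$, and the cones need not be polyhedral. The main new tools are an inequality for counting small eigenvalues (Lemma 3.6) and an invariant which controls them on all scales (Lemma 3.8).

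The rest of this section fixes the notation. Section 2 determines the guaranteed step length of the algorithm in [6]. Section 3 contains the main result, Theorem 3.10, and Section 4 extends it to semidefinite cones. Remarks on the realization and a summary follow.

We consider the pair

$$\min\{c^Tx \mid Ax=b,\ x\in K\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\in K\},$$

where $A$ has full row rank, $K=K^1\times\cdots\times K^k$, and $K^i=\{u\in\mathbf R^{n_i}\mid u_1\ge\|u_{2:n_i}\|\}$. The half-line is the case $n_i=1$. Rotated cones reduce to this form by an orthogonal transformation. With $Q=\operatorname{diag}(1,-1,\dots,-1)$, we write $\det u=u^TQu$ and $u^{-1}=Qu/\det u$.

Let $\phi=(x,\tau,y,s,\kappa)$, $\chi=(x,\tau)$, $\varsigma=(s,\kappa)$, and $\nu=k+1$. We regard $(x^\nu,s^\nu)=(\tau,\kappa)$ as belonging to one more half-line. The homogeneous model asks for $\chi,\varsigma\in\bar K=K\times\mathbf R_+$ at which the residual

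$$R(\phi)=(R_1,R_2,R_3)=(Ax-b\tau,\ A^Ty+s-c\tau,\ b^Ty-c^Tx-\kappa)$$

vanishes. Every $\phi$ satisfies

$$\chi^T\varsigma=-y^TR_1+x^TR_2-\tau R_3. \tag{1.1}$$

We call $\phi$ interior if $\chi,\varsigma\in\operatorname{int}\bar K$, and we put $\mu=\chi^T\varsigma/\nu$.

**Definition 1.1.** The *eigenvalues* of an interior point in the $i$-th cone are the two roots of

$$\lambda^2-2t_i\lambda+\frac{\det x^i\,\det s^i}{\mu^2}=0,\qquad t_i=\frac{(x^i)^Ts^i}{\mu}.$$

Their mean is $t_i$. All $2\nu$ eigenvalues $\lambda_j$ are positive (see Section 2), and their mean is $1$. The point is *central* if all of them equal $1$.

The initial points used in [6] are central. A central point need not be feasible.

**Definition 1.2.** For $\gamma\in[0,1)$, the neighborhood $N(\gamma)$ consists of the interior points with

$$\sqrt{\det x^i\,\det s^i}\ge\gamma\mu,\qquad i=1:\nu .$$

Thus only the geometric mean of the two eigenvalues of each cone is bounded below. For $\gamma=0$ there is no restriction.

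The NT scaling of the $i$-th cone is a symmetric positive definite matrix $G_i$ which maps the cone onto itself, such that $G_iQG_i$ is a positive multiple of $Q$ and $G_ix^i=G_i^{-1}s^i$; see [2, 10, 14]. Put

$$v^i=G_ix^i/\sqrt\mu,\qquad d_x^i=G_i\triangle x^i/\sqrt\mu,\qquad d_s^i=G_i^{-1}\triangle s^i/\sqrt\mu .$$

For $\sigma\in(0,1)$, the Newton system (1.6) of [6] becomes

$$R(\triangle\phi)=(\sigma-1)R(\phi),\qquad d_x^i+d_s^i=\sigma(v^i)^{-1}-v^i,\quad i=1:\nu. \tag{1.2}$$

We write $\phi(\alpha)=\phi+\alpha\triangle\phi$. The next lemma is known [2].

**Lemma 1.3.** *At an interior point, (1.2) has a unique solution, and $\triangle\chi^T\triangle\varsigma=0$. A step of length $\alpha$ multiplies both $\mu$ and $R$ by $1-\alpha(1-\sigma)$.*

**Proof:** The second part of (1.2) gives $\chi^T\triangle\varsigma+\varsigma^T\triangle\chi=(\sigma-1)\nu\mu$. The vector $(1-\sigma)\phi+\triangle\phi$ has zero residual, and applying (1.1) to it gives $\triangle\chi^T\triangle\varsigma=0$. The assertion on $\mu$ and $R$ follows. With zero right hand sides, we have $d_x+d_s=0$ and $d_x^Td_s=0$. Hence $d_x=d_s=0$, and then $\triangle y=0$. So the square system is nonsingular. □

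## 2. Step length for the long-step method

Throughout, $0<\sigma_{\min}\le\sigma_{\max}<1$ are fixed. This section treats the algorithm of [6].

**Algorithm 2.1.** *Given $\gamma\in(0,1)$ and $\phi^{(0)}\in N(\gamma)$, repeat for $N=0,1,\dots$:*

1. *Set $\phi=\phi^{(N)}$, choose $\sigma\in[\sigma_{\min},\sigma_{\max}]$, and solve (1.2).*
2. *Let $\alpha_N$ be the largest $\alpha\in[0,1]$ with $\phi(\alpha)\in N(\gamma)$.*
3. *Set $\phi^{(N+1)}=\phi(\alpha_N)$.*

We first express one iteration by matrices. By (1.2), the last $n_i-1$ coordinates of $v^i$, $d_x^i$ and $d_s^i$ lie in a common plane. Choose orthonormal coordinates $(u_2,u_3)$ in it so that $v^i_3=0$, padding with zeros if $n_i<3$. The map

$$u\mapsto\begin{pmatrix}u_1+u_2&u_3\\u_3&u_1-u_2\end{pmatrix}$$

preserves determinants and inverses. It turns cone membership into positive semidefiniteness, and the inner product into half the trace of the product.

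Collecting the cones, we obtain symmetric block diagonal matrices $V,D_x,D_s$ of order $2\nu$ with

$$V=\operatorname{diag}(w_j),\quad w_j=\sqrt{\lambda_j},\qquad D_x+D_s=\sigma V^{-1}-V,\qquad \operatorname{tr}D_xD_s=0. \tag{2.1}$$

For $\alpha\in[0,1]$, put

$$a=\alpha\sigma,\qquad X=V+\alpha D_x,\qquad S=V+\alpha D_s .$$

The scaling leaves $(x^i)^Ts^i$ and $\det x^i\det s^i$ unchanged. Hence $\phi(\alpha)$ is interior exactly when $X,S\succ0$. Its eigenvalues are then those of $XS$ divided by $1-\alpha+a$, and this divisor is at most $1$.

We also write

$$M=\frac{X+S}2=\Big(1-\frac\alpha2\Big)V+\frac a2V^{-1},\qquad Z=\frac{X-S}2,\qquad E=\frac{XS+SX}2=M^2-Z^2,$$

and

$$H=\sum_j\frac1{\lambda_j},\qquad D=\frac14\Big\|V^{-1}-\frac V\sigma\Big\|_F^2\le\frac14\Big(H+\frac{2\nu}{\sigma^2}\Big). \tag{2.2}$$

The diagonal blocks are denoted by $V_i,X_i,S_i,E_i$, and their order by $p_i$. For SOCP all $p_i$ equal $2$. With Section 4 in mind, we prove the lemmas for arbitrary orders unless stated otherwise. The passage from $XS$ to $E$ is standard [9], and part (c) below is a case of a theorem of Ky Fan; see [3].

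**Lemma 2.2.**

*(a) $E\succeq(1-\alpha)V^2+aI-Z^2$ and $\operatorname{tr}Z^2=a^2D$.*

*(b) If $E\succ0$ for all step lengths in $[0,\alpha]$, then $\phi(\alpha)$ is interior.*

*(c) Let $\phi(\alpha)$ be interior, and let $f$ be convex on an interval containing the spectrum of $E_i$. Then the sum of $f$ over the eigenvalues of $X_iS_i$ is at most its sum over the eigenvalues of $E_i$.*

**Proof:** We have $M^2=(1-\alpha)V^2+aI+(M-V)^2$. Moreover, $\|D_x-D_s\|_F=\|D_x+D_s\|_F$ by (2.1). This proves (a).

If $E\succ0$, then $XS$ is nonsingular. So (b) follows by continuity.

For (c), the matrix $X_iS_i$ has real eigenvalues and is therefore triangular in some orthonormal basis. In that basis its eigenvalues are the diagonal entries of $E_i$. Jensen's inequality gives the claim. □

**Lemma 2.3.** *Let $0<\gamma<1$ and $\phi\in N(\gamma)$. Then $\phi(\alpha)\in N(\gamma)$ whenever $0\le\alpha\le\min\{1,(1-\gamma)/(\sigma D)\}$.*

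**Proof:** In this range $a^2D\le(1-\gamma)a$. Lemma 2.2(a) gives $E\succeq(1-\alpha)V^2+\gamma aI\succ0$, so $\phi(\alpha)$ is interior. Lemma 2.2(c) with $f=-\log$ and Minkowski's determinant inequality yield

$$\det(X_iS_i)^{1/p_i}\ge(\det E_i)^{1/p_i}\ge(1-\alpha)\det(V_i^2)^{1/p_i}+\gamma a\ge\gamma(1-\alpha+a).$$

This is the condition for $\phi(\alpha)\in N(\gamma)$. □

**Theorem 2.4.** *Consider an SOCP. Let $0<\gamma<1$, $\phi\in N(\gamma)$, and $\Gamma=1-2\sigma+\sigma^2/\gamma^2$. Then $\phi(\alpha)\in N(\gamma)$ for all*

$$0\le\alpha\le\min\Big\{1,\ \frac{2\sigma(1-\gamma)}{(k+1)\Gamma}\Big\}. \tag{2.3}$$

*For fixed $\gamma,\sigma_{\min},\sigma_{\max}$, Algorithm 2.1 therefore reduces $\mu$ and $R$ by the factor $\varepsilon$ in $O(k\log\varepsilon^{-1})$ iterations.*

**Proof:** The two eigenvalues $\lambda,\tilde\lambda$ of a cone satisfy

$$\frac1\lambda+\frac1{\tilde\lambda}=\frac{\lambda+\tilde\lambda}{\lambda\tilde\lambda}\le\frac{\lambda+\tilde\lambda}{\gamma^2}.$$

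Hence $H\le2\nu/\gamma^2$, and $4\sigma^2D=\sigma^2H+2\nu(1-2\sigma)\le2\nu\Gamma$. Now apply Lemmas 2.3 and 1.3. □

The next result shows that (2.3) is sharp within the factor $2(k+1)/k$.

**Proposition 2.5.** *For all $k\ge1$ and $\gamma,\sigma\in(0,1)$, there are an SOCP with $k$ cones and a point $\phi\in N(\gamma)$ such that $\phi(\alpha)\notin N(\gamma)$ for every $\alpha>4\sigma(1-\gamma)/(k\Gamma)$.*

**Proof:** Take cones of dimension three. For $i=1:k$, choose $x^i=s^i\in K^i$ with $\det x^i=\gamma$ and $\|x^i\|^2=(\nu-\gamma)/k$. Let $\tau=\kappa=\sqrt\gamma$ and $y=\triangle y=0$. Then $\mu=1$, $\phi\in N(\gamma)$, and $G_i=I$. Put $\triangle x^i=\triangle s^i=(\sigma(x^i)^{-1}-x^i)/2$ for $i=1:k$, so that

$$4\|\triangle x\|^2=(\nu-\gamma)(1+\sigma^2/\gamma^2)-2\sigma k\ge k\Gamma .$$

Let $\triangle\tau>0>\triangle\kappa$ have sum $(\sigma-\gamma)/\sqrt\gamma$ and product $-\|\triangle x\|^2$.

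The second part of (1.2) holds, and $\triangle\chi^T\triangle\varsigma=0$. Therefore $\tilde\phi=(1-\sigma)\phi+\triangle\phi$ satisfies $\tilde\chi^T\tilde\varsigma=0$ and $\tilde\tau>0$. For any $A$ of full row rank, the data $b=A\tilde x/\tilde\tau$ and $c=\tilde s/\tilde\tau$ give $R(\tilde\phi)=0$. So $\triangle\phi$ solves (1.2). The claim follows from

$$\tau(\alpha)\kappa(\alpha)-\gamma\mu(\alpha)=\alpha\sigma(1-\gamma)-\alpha^2\|\triangle x\|^2.\qquad□$$

## 3. Step length for arbitrarily wide neighborhoods

By Proposition 2.5, a bound which survives as $\gamma\to0$ cannot follow from membership in $N(\gamma)$ alone. We now show that a mild damping keeps the iterates away from the bad points. Let

$$\hat\alpha=\max\{\alpha\ge0\mid\chi(\alpha),\varsigma(\alpha)\in\bar K\}.$$

Lemma 1.3 gives $\hat\alpha\le1/(1-\sigma)$.

**Definition 3.1.** A function $\theta:(0,\infty)\to(0,1)$ is a *fraction rule* if it is constant on $[1,\infty)$, both $\theta(u)$ and $u/\theta(u)$ are nondecreasing, and

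$$\int_0^1\theta(u)^2\,\frac{du}u<\infty .$$

We write $\rho=1-\theta(1)$.

*Example 1.* For any threshold $u_1\in(0,1]$ and any $q\in(1/2,1]$, the following is a fraction rule:

$$\theta(u)=0.99\quad(u\ge u_1),\qquad \theta(u)=\frac{0.99}{(1+\log(u_1/u))^q}\quad(u<u_1).$$

**Algorithm 3.2.** *Given $\gamma\in[0,1)$, a fraction rule $\theta$, and a central point $\phi^{(0)}$, proceed as in Algorithm 2.1, but let $\alpha_N$ be the largest $\alpha\le\min\{1,\theta(\hat\alpha)\hat\alpha\}$ with $\phi(\alpha)\in N(\gamma)$.*

### 3.1. Estimates for one step

Fix a step with $0<\alpha\le1$ and $\alpha<\hat\alpha$. A prime marks quantities at $\phi(\alpha)$. Put

$$\omega=\frac\alpha{\hat\alpha},\qquad L=\frac{a}{72(\omega^2+\alpha)} .$$

Recall that $t_i$ is the mean of the eigenvalues of block $i$. For $\ell>0$, define

$$P(\ell)=\#\{j\mid\lambda_j<\ell\},\qquad F(\ell)=\sum_j(\ell-\lambda_j)^+=\int_0^\ell P(u)\,du,\qquad \tilde F(\ell)=\sum_i(\ell-t_i)^+ .$$

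The first estimate will be used at levels $\ell$ above $L$.

**Lemma 3.3.** *Let $\beta=a/(1-\alpha+a)$. For $\beta\le\ell\le1/2$,*

$$F'(\ell)\le F(\ell-\beta/2)+\beta^2D,\qquad \tilde F'(\ell)\le\tilde F(\ell-\beta/2)+\beta^2D .$$

**Proof:** By Lemma 2.2(a),

$$\frac E{1-\alpha+a}\succeq(1-\beta)V^2+\beta I-Y,\qquad Y\succeq0,\quad\operatorname{tr}Y\le\beta^2D .$$

Subtracting $Y$ lowers the ordered eigenvalues by nonnegative amounts whose sum is $\operatorname{tr}Y$. It lowers the block means by nonnegative amounts whose sum is at most $\operatorname{tr}Y$. Moreover, for every $\lambda>0$,

$$(\ell-(1-\beta)\lambda-\beta)^+\le(\ell-\beta/2-\lambda)^+ .$$

Indeed, $\beta(1-\lambda)\ge\beta/2$ if $\lambda\le1/2$, and the left side vanishes otherwise. The bound on $F'$ now follows from Lemma 2.2(c). The bound on $\tilde F'$ follows from $\operatorname{tr}X_iS_i=\operatorname{tr}E_i$. □

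The other estimates use that the step stops short of the boundary. The means behave like the products $x_js_j$ in linear programming; compare [5].

**Lemma 3.4.** *We have $t_i'\ge(1-\omega)a$. If $\omega\le1/2$, then also $t_i'\ge\min\{t_i,L\}$.*

**Proof:** The function $\pi(\alpha)=\operatorname{tr}(X_iS_i)/p_i$ equals $(1-\alpha)t_i+\alpha\sigma$ plus a multiple of $\alpha^2$, and $\pi(\hat\alpha)\ge0$. Hence

$$t_i'\ge\pi(\alpha)-\omega^2\pi(\hat\alpha)=(1-e)t_i+(1-\omega)a,\qquad e=\omega^2+(1-\omega)\alpha\in(0,1).$$

The right side is a convex combination of $t_i$ and $(1-\omega)a/e$. The latter is at least $L$ when $\omega\le1/2$. □

This argument does not apply to individual eigenvalues, since $X$ and $S$ need not commute. We count them instead. Let $M_j=(1-\alpha/2)w_j+a/(2w_j)$ be the diagonal entries of $M$, and put $B_j=M_j-(1-\omega)w_j$.

**Lemma 3.5.** *All $B_j$ are nonnegative. Let $r>0$ and $0<h<1$. The number of eigenvalues of $XS$ below $r^2$ is at most the total number of violated inequalities among*

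$$h(M_j+r)\le r+(1-\omega)w_j, \tag{3.1}$$

$$hB_j\ge r-(1-\omega)w_j. \tag{3.2}$$

*The same holds for each block separately.*

**Proof:** Let $B=\operatorname{diag}(B_j)$. Then $B+Z=\omega(V+\hat\alpha D_x)\succeq0$ and $B-Z=\omega(V+\hat\alpha D_s)\succeq0$. In particular, $B\succeq0$. Evaluating these two forms at $\xi+\zeta$ and $\xi-\zeta$ and adding gives $2\xi^TZ\zeta\ge-\xi^TB\xi-\zeta^TB\zeta$. After rescaling $\xi$ and $\zeta$,

$$2\xi^TZ\zeta\ge-\frac{\xi^TB\xi}{1-h}-(1-h)\,\zeta^TB\zeta .$$

Taking the Schur complement $X-r^2S^{-1}$ shows that the number to be bounded is the number of negative eigenvalues of

$$\begin{pmatrix}X&rI\\rI&S\end{pmatrix}.$$

At the vector $(\xi+\zeta,\xi-\zeta)$, half the quadratic form of this matrix equals

$$\xi^T(M+rI)\xi+\zeta^T(M-rI)\zeta+2\xi^TZ\zeta ,$$

which is at least

$$\sum_j\Big(M_j+r-\frac{B_j}{1-h}\Big)\xi_j^2+\sum_j\big(M_j-r-(1-h)B_j\big)\zeta_j^2 .$$

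The coefficient of $\xi_j^2$ is nonnegative exactly when (3.1) holds, and that of $\zeta_j^2$ exactly when (3.2) holds. So the form is nonnegative on a subspace whose codimension is the number of violations. □

**Lemma 3.6.** *Let $\omega\le1/2$ and $\delta=2\omega^2$. For $0<\ell\le L$,*

$$P'(\ell)\le P(\delta\ell)+P((1-\delta)\ell). \tag{3.3}$$

**Proof:** Put

$$r=\sqrt\ell,\qquad d=\sqrt\delta\le\frac1{\sqrt2},\qquad \Lambda=\frac a{2\ell}\ge36(\omega^2+\alpha),\qquad \frac1h=\frac1{1-\omega}+\frac\Lambda d .$$

Fix $j$ and let $z=r/w_j$. Then $M_j/w_j=1-\alpha/2+\Lambda z^2$ and $B_j/w_j=\omega-\alpha/2+\Lambda z^2$.

Suppose that $\lambda_j\ge\delta\ell$. Then $z\le1/d$, and (3.1) follows from

$$\frac{z+1-\omega}h\ge1+z+\frac{\Lambda z}d\ge1+z+\Lambda z^2 .$$

Suppose next that $\lambda_j\ge(1-\delta)\ell$. Then $z\le(1-d^2)^{-1/2}\le1+d^2$. Inequality (3.2) is equivalent to

$$\frac\Lambda d\,(dz^2+1-z-\omega)\ge\frac{z-1+\omega^2}{1-\omega}+\frac\alpha2 . \tag{3.4}$$

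The right side is at most $6\omega^2+\alpha/2$.

For the left side we show that $dz^2+1-z\ge7d/8$. If $z\le1$, then

$$dz^2+1-z\ge d\big(z^2+\sqrt2(1-z)\big)\ge d\big(\sqrt2-\tfrac12\big)\ge\tfrac78d .$$

If $1\le z\le1+d^2$, then $d(1-2d)\le1/8$ gives

$$dz^2+1-z\ge d+(2d-1)(z-1)\ge d-d^2(1-2d)^+\ge\tfrac78d .$$

Since $\omega=d/\sqrt2$ and $7/8-1/\sqrt2>1/6$, the left side of (3.4) is at least $\Lambda/6\ge6(\omega^2+\alpha)$. So (3.2) holds.

Thus (3.1) fails for at most $P(\delta\ell)$ indices, and (3.2) for at most $P((1-\delta)\ell)$ indices. Lemma 3.5 gives (3.3). □

For fractions above $1/2$ we use that a quadratic cone has only two eigenvalues.

**Lemma 3.7.** *If $p_i=2$, then both eigenvalues of $\phi(\alpha)$ in block $i$ are at least $(1-\omega)^2\min\{t_i,a/4\}$.*

**Proof:** Number the entries of $V_i$ so that $w_1\ge w_2$. Then $w_1^2\ge t_i$. The formula for $M_j$ gives

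$$M_2\ge\sqrt a,\qquad w_2M_2\ge a/2,\qquad M_1\le M_2+w_1 .$$

Put $r=(1-\omega)\min\{w_1,\sqrt a/2\}$ and $h=r/M_2\le(1-\omega)/2$. Inequality (3.1) holds for both indices, because

$$h(M_1+r)\le r+2hw_1\le r+(1-\omega)w_1,\qquad h(M_2+r)=r+\frac{r^2}{M_2}\le r+(1-\omega)w_2 .$$

For $j=1$ the right side of (3.2) is nonpositive. For $j=2$, (3.2) follows from $hB_2=r-h(1-\omega)w_2$. By Lemma 3.5, no eigenvalue of $X_iS_i$ lies below $r^2$. □

### 3.2. Estimates for all iterations

By Definition 3.1, there is $u_0\in(0,1/2]$, depending only on $\theta$, such that

$$\theta(u_0)\le\frac1{13},\qquad\int_0^{u_0}\theta(u)^2\,\frac{du}u\le\frac{\rho^2}{200}. \tag{3.5}$$

Define

$$\bar D=\frac{145\,\nu}{\rho^3\sigma_{\min}^2u_0},\qquad \alpha_*=\frac{\rho^3\sigma_{\min}\theta(1)}{288\,\bar D}. \tag{3.6}$$

The next two lemmas hold for every sequence of iterates which starts at a central point and uses steps

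$$0<\alpha\le\min\{1,\theta(\hat\alpha)\hat\alpha\}. \tag{3.7}$$

For such steps $\omega\le\theta(\hat\alpha)$ and $1-\omega\ge\rho$.

**Lemma 3.8.** *At every iterate, $H\le4\bar D$ and $D\le\bar D$.*

**Proof:** Let $\ell_0=\rho\sigma_{\min}u_0/72$ and $\ell_1=\rho^2\ell_0$. Define

$$\eta(\ell)=\theta(72\ell/\sigma_{\min})^2,\qquad \tilde f(\ell)=200\bar D\,\ell^2\eta(\ell),\qquad f(\ell)=\rho^2\tilde f(\ell/\rho^2).$$

Both $\tilde f(\ell)/\ell^2$ and $f(\ell)/\ell^2$ are nondecreasing and at least $200\bar D\eta(\ell)$. We prove by induction that

$$\tilde F\le\tilde f\ \text{ on }(0,\ell_0],\qquad F\le f\ \text{ on }(0,\ell_1]. \tag{3.8}$$

First we check that (3.8) implies the lemma. Direct integration shows that every $\lambda>0$ satisfies

$$\frac1\lambda\le\frac2{\ell_1}+2\int_0^{\ell_1}\frac{(\ell-\lambda)^+}{\ell^3}\,d\ell .$$

Summing over the $2\nu$ eigenvalues and using (3.8) and (3.5), we obtain

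$$H\le\frac{4\nu}{\ell_1}+\frac{400\bar D}{\rho^2}\int_0^{\rho u_0}\theta(u)^2\,\frac{du}u\le\frac{288\,\nu}{\rho^3\sigma_{\min}u_0}+2\bar D .$$

Hence $H+2\nu/\sigma_{\min}^2\le4\bar D$, and $D\le\bar D$ by (2.2).

At a central point, $F$ and $\tilde F$ vanish on $(0,1]$. Now assume (3.8) at the current point, and distinguish three cases.

*Case 1: $\omega>1/2$.* Then $\theta(\hat\alpha)>\theta(u_0)$, so $\hat\alpha>u_0$ and $a>\sigma_{\min}u_0/2=36\ell_0/\rho$. Lemma 3.4 gives $t_i'>\ell_0$. Thus $\tilde F'$ vanishes on $(0,\ell_0]$, and the larger new eigenvalue of each block exceeds $\ell_0$. By Lemma 3.7, the smaller one is at least $\rho^2\min\{t_i,\ell_0\}$. For $\ell\le\ell_1$, it follows that

$$F'(\ell)\le\sum_i(\ell-\rho^2t_i)^+=\rho^2\tilde F(\ell/\rho^2)\le f(\ell).$$

In the remaining cases, $\ell$ lies in the range of the inequality of (3.8) being proved.

*Case 2: $\omega\le1/2$ and $\ell\le L$.* Lemma 3.4 gives $\tilde F'(\ell)\le\tilde F(\ell)$. Integrating (3.3) gives

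$$F'(\ell)\le\frac{F(\delta\ell)}\delta+\frac{F((1-\delta)\ell)}{1-\delta}\le\delta f(\ell)+(1-\delta)f(\ell)=f(\ell).$$

*Case 3: $\omega\le1/2$ and $\ell>L$.* Since $72\ell\le\sigma/2$, the definition of $L$ gives $a<72\ell\omega^2+a/2$. Thus $a<144\ell\omega^2$, and

$$\hat\alpha=\frac a{\sigma\omega}<\frac{72\ell}{\sigma_{\min}}\le u_0 .$$

It follows that $\omega^2\le\eta(\ell)\le1/169$ and $\alpha\le1/26$. Therefore

$$\beta\le\tfrac{26}{25}a\le150\,\ell\,\eta(\ell)\le\ell .$$

For $g=f$ and for $g=\tilde f$, we now have

$$g(\ell)-g(\ell-\beta/2)\ge200\bar D\eta(\ell)\Big(\ell\beta-\frac{\beta^2}4\Big)\ge150\bar D\eta(\ell)\ell\beta\ge\beta^2\bar D .$$

Since $D\le\bar D$ at the current point, Lemma 3.3 gives (3.8) at the new point. □

**Lemma 3.9.** *At every iterate, $\theta(\hat\alpha)\hat\alpha\ge\alpha_*$.*

**Proof:** The two monotonicity conditions imply that $\theta$ is continuous and that $u\theta(u)\ge u^2\theta(1)$ on $(0,1]$. So there is $u_*\le1/4$ with $u_*\theta(u_*)=\alpha_*$. Put

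$$t_*=\frac{2\bar Du_*^2}{\rho^2}=\frac{\rho\sigma_{\min}}{144}\cdot\frac{\theta(1)u_*}{\theta(u_*)}\le\frac{\rho\sigma_{\min}}{144}\min\Big\{1,\frac{u_*}{\theta(u_*)}\Big\}.$$

We show by induction that

$$t_i\ge t_*\ \text{ for all } i,\qquad\lambda_j\ge\rho^2t_*\ \text{ for all } j. \tag{3.9}$$

This holds at a central point.

Assume (3.9). For all step lengths in $[0,u_*]$, Lemma 2.2(a) and Lemma 3.8 give

$$E\succeq\big(\tfrac34\rho^2t_*-\bar Du_*^2\big)I\succ0 .$$

Hence $\hat\alpha>u_*$, which proves the assertion of the lemma at this iterate. For the step actually taken, we obtain

$$\frac a{\omega^2}=\frac{\sigma\hat\alpha}\omega\ge\frac{\sigma_{\min}u_*}{\theta(u_*)}\ge\frac{144t_*}\rho,\qquad \frac a\alpha=\sigma\ge\frac{144t_*}\rho .$$

If $\omega\le1/2$, these inequalities give $L\ge t_*$. Then (3.9) is preserved by Lemma 3.4 and by (3.3) with $\ell=\rho^2t_*$. If $\omega>1/2$, they give $a\ge36t_*/\rho$. Then (3.9) is preserved by Lemmas 3.4 and 3.7. □

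**Theorem 3.10.** *For every fraction rule $\theta$ there is a constant $c_\theta>0$, depending only on $\theta$, with the following property. For every SOCP with $k$ cones, every $\gamma\in[0,1)$, and every central initial point, all steps of Algorithm 3.2 satisfy*

$$\alpha_N\ge c_\theta\,\frac{\sigma_{\min}^3(1-\gamma)}{k+1}. \tag{3.10}$$

*Consequently, $\mu$ and $R$ are reduced by the factor $\varepsilon\in(0,1)$ within*

$$\Big\lceil\frac{(k+1)\log\varepsilon^{-1}}{c_\theta\,\sigma_{\min}^3(1-\sigma_{\max})(1-\gamma)}\Big\rceil$$

*iterations. With $u_0$ as in (3.5), one may take $c_\theta=\rho^6u_0\theta(1)/41760$.*

**Proof:** The steps are positive, by Lemma 2.3 if $\gamma>0$ and by definition if $\gamma=0$. So they satisfy (3.7). If $\gamma=0$, Lemma 3.9 gives $\alpha_N\ge\alpha_*$. If $\gamma>0$, Lemmas 2.3, 3.8 and 3.9 give

$$\alpha_N\ge\min\{\alpha_*,(1-\gamma)/\bar D\}\ge(1-\gamma)\alpha_* .$$

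Inserting (3.6) yields (3.10). The iteration bound follows from Lemma 1.3. □

## 4. Extension to semidefinite cones

We now allow some of the cones to be cones of real positive semidefinite matrices, of orders $p_i$. They carry the inner product $\frac12\operatorname{tr}(x^is^i)$, which only rescales the data. Quadratic cones and half-lines, including that of $(\tau,\kappa)$, still count as blocks of order two. We put $\nu=\frac12\sum_ip_i$.

The eigenvalues of a semidefinite block are those of $x^is^i/\mu$, and $N(\gamma)$ requires $\det(x^is^i)^{1/p_i}\ge\gamma\mu$. The NT scaling can be taken to be a nonsingular matrix $G_i$ with

$$G_i^{-1}x^iG_i^{-T}=G_i^Ts^iG_i=\sqrt\mu\,V_i,$$

where $V_i$ is diagonal. The two directions, scaled in the same way, have the sum $\sigma V_i^{-1}-V_i$; see [13]. Hence Lemma 1.3 and (2.1) remain valid.

**Theorem 4.1.** *Let $K$ be a product of half-lines, quadratic cones, and real semidefinite cones. Let $\theta$ be a fraction rule with $\theta(1)\le1/2$. Then Theorem 3.10 holds with $\nu$ in place of $k+1$.*

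**Proof:** In the proof of Theorem 3.10, the condition $p_i=2$ enters only when $\omega>1/2$, in Lemmas 3.8 and 3.9. This case does not occur, since $\omega\le\theta(1)\le1/2$. □

At arbitrary points of $N(\gamma)$, in contrast, the step can be exponentially small in the order of a block.

*Example 2.* Take one semidefinite cone of order $p\ge2$, and let $0<\gamma^p\le\sigma/2$. Put $x=s=\operatorname{diag}(\gamma^{p/2},w,\dots,w)$ and $\tau=\kappa=\sqrt\gamma$, where $w\ge1$ is determined by $\mu=1$. This point lies in $N(\gamma)$. The construction in Proposition 2.5 applies, now with

$$\|\triangle x\|^2\ge\frac{(\sigma-\gamma^p)^2}{8\gamma^p}\ge\frac{\sigma^2}{32\gamma^p}.$$

For the resulting data, every step longer than $32\gamma^p/\sigma$ leaves $N(\gamma)$.

## 5. Numerical realization

Algorithm 3.2 solves the same linear system as Algorithm 2.1. For SOCP, $\hat\alpha$ is obtained from at most two scalar quadratic equations per cone. The quantities $F$, $\tilde F$ and $H$ are never computed. We report no experiments.

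The largest admissible step need not be found exactly. One may start with $\min\{1,\theta(\hat\alpha)\hat\alpha\}$ and halve it until the new point lies in $N(\gamma)$. Lemmas 3.8 and 3.9 hold for all steps satisfying (3.7). By Lemma 2.3, at most a factor $2$ is then lost in (3.10).

A solution of the original problem can be recovered even when $\gamma=0$. Suppose that the homogeneous model has a solution $\phi^*$ with $\tau^*=1$. Polarizing (1.1) shows that $\chi^T\varsigma^*+\varsigma^T\chi^*$ is a linear function of $R(\phi)$. If $C_0$ is its initial value, Lemma 1.3 gives

$$\kappa\le\chi^T\varsigma^*+\varsigma^T\chi^*=C_0\,\mu/\mu_0 .$$

Lemma 3.8 gives $\tau\kappa\ge\mu/(4\bar D)$. Hence $\tau\ge\mu_0/(4\bar DC_0)$ at every iterate. The infeasibility and the duality gap of $(x,y,s)/\tau$ therefore tend to zero at a linear rate.

## 6. Conclusion

For the long-step method of [6], the step length guaranteed at all points of $N(\gamma)$ is determined within the factor $2(k+1)/k$. It depends on neither the data nor the dimensions of the cones, but for fixed $\sigma$ it decreases like $\gamma^2$. From a central initial point, a logarithmic damping of short steps removes this loss. It gives $O(k\log\varepsilon^{-1})$ iterations uniformly for $0\le\gamma\le1/2$. For fractions of at most $1/2$, the corresponding bound holds with semidefinite cones.

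The constant $c_\theta$ has not been optimized, and for rules such as Example 1 it is extremely small. The main theorem thus describes the dependence on $k$ and $\gamma$ and does not predict practical iteration counts. We have not shown that the integral condition in Definition 3.1, or the restriction $\theta(1)\le1/2$ in Theorem 4.1, is necessary.
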